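# Limits of Gomory's Algorithm in MIP

Claude

*Autonomous unpublished manuscript*

## Every Upper Semicomputable Duality Gap Occurs with a Single 0-1 Variable

### Abstract

Gomory's mixed integer cutting plane algorithm generates dual price functions whose values are nonincreasing upper bounds on the optimum. The run may be infinite, and a duality gap may remain in the limit. This paper determines which gaps occur. We consider feasible rational problems with a bounded relaxation. The cuts are read from the optimal tableau in exact arithmetic, and the objective is not treated as an integer variable.

For any computable pivot and source row rules, the gaps that occur are exactly the nonnegative limits of computable nonincreasing sequences of rationals. Each of them occurs for a problem of fixed size with a single 0-1 variable, on which the algorithm has no choice to make.

In particular, there is one rational problem on which Gomory's bounds converge to an uncomputable number. For this problem no algorithm can tell when the cuts have come within a given tolerance of their final bound.

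## 1 Introduction

In pure integer programming, Gomory's method terminates and delivers an optimal superadditive price function (Wolsey (1981)). Pachkova (2005) constructs optimal price functions in mixed integer programming (MIP), for cutting planes, branch-and-bound and branch-and-cut, assuming that the run is finite. For Gomory's mixed integer algorithm this assumption can fail. One is then left with infinitely many price functions, whose values $z^r$ decrease to a limit $z^\infty$.

The number $z^\infty$ is the best bound the cuts will ever give. The difference $z^r-z^\infty$ is what a branch-and-cut code gives up at the root by branching after $r$ cuts. One might expect $z^\infty$ to be rational, or at least computable. This seems most plausible for mixed 0-1 problems, where finitely many well chosen cuts of the same family describe the convex hull.

We show that the only restriction on $z^\infty$ is the obvious one. Call a real number *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. Consider feasible rational problems with a bounded relaxation and optimal value $z^*$, and the algorithm as specified in section 2. Theorem 3.1 states that the possible gaps $z^\infty-z^*$ are exactly the nonnegative upper semicomputable numbers, and that one 0-1 variable suffices to obtain each of them. These numbers include $\sqrt2$ and $\pi$. They also include uncomputable numbers (Specker (1949)).

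## 2 MIP Problems

We consider problems

$$
(P_{MIP})\qquad z^*=\max\{cx+dy:\ Ax+By\le b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^{n'}_+\} \tag{1}
$$

with rational data and a bounded linear programming (LP) relaxation $(P^0)$. The number $z^*$ is used only when (1) is feasible.

Gomory's algorithm solves $(P^r)$ in exact arithmetic. If an integer variable is fractional, the mixed integer cut from its row of the optimal tableau is added, which gives $(P^{r+1})$. The objective is not declared integer, and the slack of a constraint containing a continuous variable is continuous.

The cut is needed only in one case. Let the row of a 0-1 variable be $x=f+\sum_l\omega_ls_l$, where $0<f<1$ and all nonbasic variables $s_l$ are continuous. Then the cut is

$$
\sum_{\omega_l>0}\frac{\omega_l}{1-f}\,s_l+\sum_{\omega_l<0}\frac{-\omega_l}{f}\,s_l\ \ge\ 1. \tag{2}
$$

Let $z^r$ be the value of $(P^r)$, kept constant if the algorithm stops, and let $z^\infty=\lim z^r$. The cuts and the LP dual solution combine into a superadditive dual feasible price function $F^r$ with $F^r(b)=z^r$ (Nemhauser and Wolsey (1988)). Thus $z^\infty-z^*$ is the duality gap left in the limit.

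We call a run *forced* if it is infinite, the problem has only one integer variable, and every $(P^r)$ has a unique optimal solution, which is nondegenerate. In a forced run the optimal tableau and the source row are unique. Pivot rules, lexicographic orders and rounds of cuts then make no difference.

## 3 Mixed Integer Duality Gaps in the Limit

Gomory (1960) proved finiteness for a lexicographic version of his algorithm in which the objective is an integer variable; see also Lee and Wiegele (2015). White (1961) gave an example without termination. Cook et al. (1990) gave one, with two general integer variables, that no finite sequence of split cuts solves. The closest earlier result is an example of Owen and Mehrotra (2001), also with two general integer variables. On it Gomory's algorithm does not converge to the optimum (see Jörg (2007)).

Other ways of choosing cuts behave better. Mixed 0-1 problems are solved by finitely many mixed integer rounding or lift-and-project cuts (Nemhauser and Wolsey (1990), Balas et al. (1993)). Iterated split closures converge to the mixed integer hull (Owen and Mehrotra (2001), Del Pia and Weismantel (2012)). Multi-term disjunctions give finite algorithms for bounded problems (Jörg (2007), Chen et al. (2011)). None of these results describes the set of limits of Gomory's algorithm.

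Two devices below are borrowed. Simulating machines by piecewise linear maps is classical (see Koiran et al. (1994)). Subtraction is removed by means of a common offset, as in the analysis of value iteration by Balaji et al. (2019). The form of the main theorem follows the characterization of the entropies of shifts of finite type by Hochman and Meyerovitch (2010).

Simulating a machine is not enough for our purpose, since bounds that converge at a computable rate have a computable limit. The run must be able to compute for an unknown time at almost no cost, and then lower the bound by a large amount. We arrange this with a step size $\delta$, stored in the cuts, which a machine can either keep or reduce.

### 3.1 Cutting Plane Framework

We work with one variable $x\in\{0,1\}$, continuous variables $y_k\ge0$, and an objective $\sum_kd_ky_k$ with all $d_k>0$. The remaining constraints are of two kinds:

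- *bounds* $y_k\le\varphi(x)$, where $\varphi$ is affine;
- *rules* $y_k\le\sum_lp_ly_l$, where $p\ge\mathbf 0$ and $p_k=0$.

Here $y_k$ is the *head* of the constraint. The variables $y_l$ with $p_l>0$ are the *sources* of the rule. Every variable is assumed to have a bound.

A *frame* selects for each variable one constraint with that head, in such a way that a bound is selected for every source of a selected rule. Setting the selected constraints to equality gives affine functions $y_k=\varphi_k(x)$. The *slope* $\sigma$ of the frame is the slope of $\sum_kd_k\varphi_k(x)$.

The first lemma says that Gomory's cut replaces a kink by a chord.

**Lemma 3.1** *Take a frame and an extra rule with head $y_k$. Let $\psi(x)$ be the right hand side of this rule at $y=\varphi(x)$. Suppose that $\psi(x)-\varphi_k(x)=D(x-f)$ with $0<f<1$, and that:*

1. *$y_k$ is not a source of any constraint of the frame. The frame selects bounds for the sources of the extra rule, and none of these is a source of the constraint selected for $y_k$.*
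2. *All constraints other than the frame and the extra rule, including $y\ge\mathbf 0$, hold strictly at $(f,\varphi(f))$.*
3. *$\sigma(\sigma+d_kD)<0$.*

*Then $(f,\varphi(f))$ is the unique optimal solution of the LP relaxation, it is nondegenerate, and Gomory's cut is the bound*

$$
y_k\le(1-x)\min\{\varphi_k(0),\psi(0)\}+x\min\{\varphi_k(1),\psi(1)\}.
$$

**Proof**

Let $s_l$ be the slack of the constraint selected for $y_l$, and let $s'$ be the slack of the extra rule. Then $y_l=\varphi_l(x)-S_l$, where $S_l$ is $s_l$ plus a nonnegative combination of the slacks belonging to its sources. In the same way $y_k=\psi(x)-S'$, where $S'$ is $s'$ plus a nonnegative combination of the slacks belonging to the sources of the extra rule. Hence

$$
x=f+(S'-S_k)/D. \tag{3}
$$

So the slacks determine $(x,y)$ and can be taken as the nonbasic variables. By condition 2 the basic solution is feasible and nondegenerate.

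Put $\tau=-\sigma/D$. Condition 3 says that $0<\tau<d_k$. Up to a constant the objective equals

$$
-\tau S'-(d_k-\tau)S_k-\sum_{l\ne k}d_lS_l .
$$

Every nonbasic variable has a negative coefficient, so the basic solution is the unique optimum.

By condition 1, $S'$ and $S_k$ contain disjoint sets of slacks. If $D>0$, then (2) and (3) give the cut $fS'+(1-f)S_k\ge Df(1-f)$, that is,

$$
y_k\le f\psi(x)+(1-f)\varphi_k(x)-Df(1-f).
$$

The right hand side is $\psi(0)$ at $x=0$ and $\varphi_k(1)$ at $x=1$, and these are the two minima. The case $D<0$ follows by exchanging $x$ and $1-x$. □

The problems we build first have no solution with integer $x$. The next lemma repairs this without changing the run.

**Lemma 3.2** *Suppose that a problem of the above form has no feasible point with $x\in\{0,1\}$, and that its run is forced with $z^r>0$ for all $r$. Introduce a continuous variable $u\ge0$, multiply the constant term of every constraint by $u$, and add the constraint $u\le1$. The new problem has optimal value $0$, a bounded relaxation, and a forced run with the same values $z^r$.*

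**Proof**

The section of the new relaxation at height $u>0$ is $u$ times the old polytope. The section at $u=0$ is the origin. Since $x\le u\le1$, the origin is the only point with integer $x$.

Assume inductively that the first $r$ cuts are the old cuts with their constant terms multiplied by $u$. Since $z^r>0$, the unique optimum is the old one with $u=1$. It is nondegenerate, and $s_u=1-u$ is the one additional nonbasic variable. The row of $x$ is

$$
x=fu+\sum_l\omega_ls_l=f-fs_u+\sum_l\omega_ls_l .
$$

So $s_u$ has coefficient $1$ in (2). Moving it to the right hand side replaces the constant $1$ by $u$, as required. □

### 3.2 Step Size Framework

Fix

$$
w=\tfrac{19}{20},\qquad \theta=\tfrac{39}{539},\qquad K=2^{32},\qquad X=[\theta,1-\theta],
$$

and put

$$
g(x)=25x-(1-x),\qquad v(x)=\frac{g(x)}{1-x}.
$$

Then $\frac1{14}<\theta<\frac1{13}$, the function $v$ is increasing, $v(\theta)=w$ and $v(\frac12)=24$. In particular $g$ is positive on $X$, although $g(0)=-1$.

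For an integer $i$, let $x_i=x$ if $i$ is even and $x_i=1-x$ if $i$ is odd. Define

$$
g_i=2^{-i}g(x_i),\qquad L_i=g_i+2^{-i}K(1-\theta)x_i,\qquad R_i=g_i+2^{-i}K\theta(1-x_i).
$$

The identity $624x=25g(x)+g(1-x)$ gives

$$
L_i=\alpha_1g_{i-1}+\alpha_2g_{i-2},\qquad R_i=\alpha_3g_{i-3}+\alpha_4g_{i-4},
$$

where

$$
\alpha_1=\frac{K(1-\theta)}{2\cdot624},\quad
\alpha_2=\frac14+\frac{25K(1-\theta)}{4\cdot624},\quad
\alpha_3=\frac{25K\theta}{8\cdot624},\quad
\alpha_4=\frac1{16}+\frac{K\theta}{16\cdot624}.
$$

All four coefficients exceed $2^{-18}K$.

The *ring* consists of continuous variables $H_i$, with indices read modulo $30$, and the rules

$$
H_i\le\alpha_1H_{i-1}+\alpha_2H_{i-2}\quad(\text{steep rule}),\qquad
H_i\le\alpha_3H_{i-3}+\alpha_4H_{i-4}\quad(\text{mild rule}).
$$

The ring is in *position* $j\ge2$ if its bounds are $H_i\le g_i$ for $-28\le i\le j-1$. The *frame of position $j$* selects the bounds $H_i\le g_i$ for $j-27\le i\le j-1$, and the mild rules for $H_j,H_{j+1},H_{j+2}$. We say that these last three variables are *resting*. Their values are $R_j,R_{j+1},R_{j+2}$.

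**Lemma 3.3** *In position $j$, the values given by the frame have the following properties for all $x\in X$.*

1. *All values lie strictly between $0$ and $2^{-j}K$.*
2. *Among the variables whose index has the parity of $j$, the value $g_{j-2}$ is strictly the smallest. Among the others, $g_{j-1}$ is strictly the smallest.*
3. *The steep rule for $H_j$ has slack $L_j-R_j=2^{-j}K(x_j-\theta)$. Every other constraint of the ring outside the frame holds strictly.*
4. *As a function of $x_j$, the sum of the values has a slope strictly between $-2^{-j}K$ and $0$.*

**Proof**

On $X$ we have $0<g\le25$. The selected bounds therefore have values at most $25\cdot2^{27-j}<2^{-j}K$. The resting values are at most $2^{-j}(25+K\theta)<2^{-j}K$. They are also at least

$$
2^{-j-2}K\theta^2>2^{-j-10}K=2^{22-j},
$$

which exceeds $g_{j-2}$ and $g_{j-1}$. This proves 1 and 2.

For 3, consider first the bounds outside the frame. For a variable that is not resting, they are larger multiples of its positive value. For a resting $H_i$, the smallest one is $g_{i-30}=2^{30}g_i$. This exceeds $R_i$, because $g(x_i)\ge w(1-x_i)$ and $(2^{30}-1)w>K\theta$.

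Next, a rule with a resting source has a right hand side greater than

$$
2^{-18}K\cdot2^{-j-10}K=16\cdot2^{-j}K,
$$

so it holds strictly by 1. This covers the steep rules for $H_{j+1}$ and $H_{j+2}$.

Now consider a rule for $H_i$ with $j-27\le i\le j-1$. If both source indices are at least $j-27$, its right hand side is $L_i$ or $R_i$, and both exceed $g_i$. Otherwise one source index lies in $\{j-30,j-29,j-28\}$, and that source is resting. The only rule left is the steep rule for $H_j$, whose right hand side is $L_j$.

For 4, the selected bounds contribute the slope

$$
-26\cdot2^{27-j}\left(1-\tfrac12+\tfrac14-\dots+2^{-26}\right),
$$

which lies between $-\frac{13}{16}2^{-j}K$ and $0$. The resting variables contribute $-\frac34\,2^{-j}(K\theta-26)$, which lies between $-\frac1{13}2^{-j}K$ and $0$. Finally, $\frac{13}{16}+\frac1{13}<1$. □

The chord of $\min\{L_j,R_j\}$ on $[0,1]$ is $g_j$. So when lemma 3.1 is applied to the steep rule for $H_j$, the cut is $H_j\le g_j$ and the ring advances to position $j+1$. This cut is stronger than the earlier bounds on $H_j$ throughout $X$, but weaker at $x_j=0$. In this way the run can replace the negative number $g_j|_{x_j=0}$ by one closer to zero, although cuts only shrink the relaxation.

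### 3.3 Relaxation Framework

We now describe a process on finitely many numbers, and show that Gomory's algorithm executes it.

Let $\mathcal K$ be a finite set of *registers*. A *move* is a triple $(k,p,\gamma)$ of rational data, where $k\in\mathcal K$, $p$ is a probability vector on $\mathcal K$ with $p_k=0$, and $\gamma\ge1$. Fix a finite set of moves. A *state* is a pair $(a,\delta)$ with $a\in\mathbb Q^{\mathcal K}$ and $\delta>0$. The *excess* of a move in this state is

$$
\frac{a_k-pa}{\gamma\delta}.
$$

The process starts with $\delta=1$ and repeats the following step.

- If every excess is less than $w$, replace $\delta$ by $\delta/4$. This is a *reduction*.
- If the largest excess is greater than $w$, take the move attaining it and replace $a_k$ by $pa-\gamma\delta$.

The process is *regular* if in every state that it reaches all $a_k$ are positive, all excesses are less than $24$, and the largest excess is either less than $w$, or greater than $w$ and attained by only one move.

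To the process we associate a problem $(Q)$. It contains the ring in position $2$, and two variables $y_k,y'_k$ for each register. With $a$ the initial vector, their bounds are

$$
y_k\le a_k(1-x),\qquad y'_k\le a_kx. \tag{4}
$$

Each move $(k,p,\gamma)$ gives the rules

$$
y_k\le py+\gamma H_i\quad(i\text{ even}),\qquad y'_k\le py'+2\gamma H_i\quad(i\text{ odd}). \tag{5}
$$

With $d_0=1/|\mathcal K|$, the objective is

$$
d_0\sum_k(y_k+y'_k)+\frac{d_0}{K}\sum_{i=1}^{30}H_i .
$$

The bounds $H_0\le g_0$ and $H_1\le g_1$ exclude $x=0$ and $x=1$.

**Lemma 3.4** *If the process is regular, then the run of Gomory's algorithm on $(Q)$ is forced. If $(a,\delta)$ is the state after $r$ steps, then*

$$
\min_ka_k\le z^{2r}\le\max_ka_k+8\delta. \tag{6}
$$

**Proof**

We show by induction that after $2r$ cuts the tightest bounds on $y$ and $y'$ are (4) with the current $a$, and the ring is in the even position $j$ with $\delta=2^{2-j}$. As the frame we always take the tightest bounds on $y,y'$ together with the frame of the ring.

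Condition 1 of lemma 3.1 will be evident in each application: the only rules in the frame are mild rules, and in position $j$ their sources are among $H_{j-4},\dots,H_{j-1}$. Older bounds on $y,y'$ hold strictly for $0<x<1$, and $y,y'>\mathbf 0$ there.

Let $x\in X$. By lemma 3.3, the smallest even $H_i$ is $\delta g(x)$, and twice the smallest odd $H_i$ is $\delta g(1-x)$. So for a move with excess $E$, the tightest rules in (5) have the slacks

$$
\gamma\delta(1-x)\,\bigl(v(x)-E\bigr)\qquad\text{and}\qquad\gamma\delta x\,\bigl(v(1-x)-E\bigr), \tag{7}
$$

and the other rules of that move have strictly larger slacks. As all excesses are less than $24$, the rules for $y$ hold strictly when $x\ge\frac12$. Those for $y'$ hold strictly when $x\le\frac12$.

The contributions of $y$ and $y'$ to the slope cancel. Hence the slope of the frame is that of the ring, say $\sigma_H$, and $-d_02^{-j}<\sigma_H<0$. There are two cases.

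a) The next step is a reduction. Every excess is less than $w=v(\theta)$, so all rules (5) hold strictly at $x=\theta$. Apply lemma 3.1 to the steep rule for $H_j$, with $f=\theta$ and $D=2^{-j}K$. Conditions 2 and 3 follow from lemma 3.3. The cut moves the ring to position $j+1$.

Now consider $x=1-\theta$. The rules for $y'$ still use the step size $\delta$, so they hold strictly by (7). The rules for $y$ use $\delta/4$. Their excesses are those of the next state, which are less than $24$, so they hold strictly as well. Lemmas 3.1 and 3.3 apply to the steep rule for $H_{j+1}$, with $f=1-\theta$. The ring reaches position $j+2$, and $\delta$ has been replaced by $\delta/4$.

b) The next step is the move $(k,p,\gamma)$, with excess $E\in(w,24)$. Let $f\in(\theta,\frac12)$ solve $v(f)=E$. The move lowers $a_k$ by

$$
\Delta=a_k-pa+\gamma\delta=\gamma\delta(1+E)>\delta .
$$

Take $y_k\le py+\gamma H_{j-2}$ as the extra rule. By (7) and lemma 3.3, it is the only constraint outside the frame that is tight at $x=f$, and none is violated. Here

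$$
\psi-\varphi_k=-\Delta(1-x)+25\gamma\delta x,\qquad D=\Delta+25\gamma\delta,
$$

and $\sigma_H<0<\sigma_H+d_0D$. By lemma 3.1 the cut is $y_k\le(pa-\gamma\delta)(1-x)$.

The slope of the frame is now $\sigma_H+d_0\Delta>0$. Take $y'_k\le py'+2\gamma H_{j-1}$ as the extra rule, at $x=1-f$. The rules for $y$ have the excesses of the next state and hold strictly. The remaining constraints are checked as before. This time $D=-\Delta-25\gamma\delta$, and

$$
\sigma_H+d_0\Delta+d_0D=\sigma_H-25d_0\gamma\delta<0 .
$$

The cut is $y'_k\le(pa-\gamma\delta)x$. This completes the induction.

At the optimum of $(P^{2r})$ we have $y_k+y'_k=a_k$. The ring contributes between $0$ and $30\,d_02^{-j}<8\delta$ to the objective. This gives (6). □

### 3.4 Counter Machine Framework

It remains to choose moves for which the reductions occur at times dictated by a machine.

#### 3.4.1 The Machine

Our machines have finitely many counters with nonnegative integer values. An instruction tests one counter for zero. Depending on the outcome, it adds a fixed vector with entries in $\{-1,0,1\}$ to the counters and jumps to a fixed instruction. Such machines compute all partial computable functions (Minsky (1967)).

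Let $\phi_0,\phi_1,\dots$ be a standard enumeration of the partial computable functions. We use one fixed machine, with its input $e$ in a counter and all other counters initially zero. It works in rounds $m=0,1,\dots$, each with two phases.

*Thinking.* A universal program computes $I=\phi_e(m)$ in a counter that starts at zero, and preserves $e$ and $m$. The phase has at least one step. Every thinking instruction also adds $1$ to a clock counter $\Gamma$, which is never reset. Thus $\Gamma$ is the total number of thinking steps so far, and $I\le\Gamma$.

*Waiting.* The machine computes $2\Gamma-I$, preserving $\Gamma$. It doubles a counter that many times, starting from $1$. It then clears this counter and $I$, and increases $m$.

The thinking phase clears its own work counters. Doubling takes time proportional to the number doubled, and $2\Gamma-I\ge\Gamma$. So for an integer constant $C$, the waiting phase takes between

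$$
2^{2\Gamma-I}\quad\text{and}\quad C\,2^{2\Gamma-I} \tag{8}
$$

steps. The steps of the machine are numbered $t=0,1,\dots$.

**Lemma 3.5** *There are constants $\nu,C'$ and sets $\Lambda_1,\dots,\Lambda_\nu$, each containing one or two integer linear forms with coefficient sum zero, with the following property. For every $e$, the configuration before step $t$ is encoded by a vector $h(t)\in\mathbb Z^\nu$ such that:*

1. *$h_i(t+1)=\min_{\lambda\in\Lambda_i}\lambda(h(t))$, and only one form attains the minimum.*
2. *The mean $\bar h(t)$ of the coordinates is positive if step $t$ is a thinking step, and negative otherwise.*
3. *$|h_i(t)|\le C'(e+t+1)$.*

**Proof**

Let $\chi_q$ be $1$ for the current instruction and $0$ for the others. Let $c_l$ be the counters, and let $l(q)$ be the counter tested by $q$. Put

$$
\mu_q=\min\Bigl\{2\chi_q,\ 2c_{l(q)}+\sum_{q'}\chi_{q'}\Bigr\},\qquad
\beta=-\sum_lc_l-4\sum_q\chi_q+3\sum_{q\text{ thinking}}\chi_q,
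$$

and $h=(0,\chi,c,\mu,\beta)$.

The two arguments of each minimum have different parity. The number $\mu_q-\chi_q$ indicates that $q$ is current and its counter is nonzero. The number $2\chi_q-\mu_q$ indicates that $q$ is current and its counter is zero. Hence the next values of $\chi$, $c$ and $\beta$ are linear in $h$, and each next $\mu_q$ is the minimum of two linear forms in $h$. The first coordinate of $h$ is always zero, so its coefficient can be chosen to make each coefficient sum zero. This proves 1.

Since $\sum_q\mu_q\in\{1,2\}$, the coordinates of $h$ sum to $1$ or $2$ at a thinking step and to $-2$ or $-1$ otherwise. This proves 2. Property 3 holds because a step changes each counter by at most $1$. □

#### 3.4.2 The Moves

Use the registers $T,U_1,\dots,U_\nu,V_1,\dots,V_\nu$, and denote their values by the same letters. Let $\bar V$ be the mean of the $V_i$, and put $\gamma_i=1+i/(\nu+1)$. The moves are

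$$
\begin{aligned}
T&\leftarrow\bar V-5\delta,\\
U_i&\leftarrow wT+(1-w)\bar V+\varepsilon\lambda(V)-\gamma_i\delta\qquad(\lambda\in\Lambda_i),\\
V_i&\leftarrow U_i-(5-\gamma_i)\delta .
\end{aligned}
$$

Here $0<\varepsilon\le\frac18$ is a fixed rational, so small that all coefficients of registers are nonnegative. In each move these coefficients sum to $1$.

Put

$$
\kappa=5+5w=\tfrac{39}4,\qquad\eta=\frac1{20(\nu+1)},\qquad\rho=\frac{\eta}{4C'(e+1)},
$$

taking $C'$ to be an integer. Given a rational $\ell_{-1}$ and $\delta_{-1}=1$, define for $t\ge0$

$$
\delta_t=\begin{cases}\delta_{t-1}/4&\text{if step $t$ is a thinking step,}\\ \delta_{t-1}&\text{otherwise,}\end{cases}
\qquad
\ell_t=\ell_{t-1}-\kappa\delta_{t-1}+\rho\varepsilon^t\bar h(t).
$$

Since $e+t+1\le(e+1)2^t$, we have

$$
|\rho\varepsilon^th_i(t)|\le\eta\,4^{-t-1}\le\eta\delta_t\le\eta\delta_{t-1}. \tag{9}
$$

In particular,

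$$
9\delta_t\le\ell_t-\ell_{t+1}\le10\delta_t\qquad(t\ge-1). \tag{10}
$$

Let $\Sigma_t$ be the state with $\delta=\delta_{t-1}$ and

$$
T=\ell_{t-1}-5\delta_{t-1},\qquad
V_i=\ell_{t-1}-\kappa\delta_{t-1}+\rho\varepsilon^th_i(t),\qquad
U_i=V_i+(5-\gamma_i)\delta_{t-1}.
$$

In this state $\bar V=\ell_t$.

**Lemma 3.6** *The process started in $\Sigma_0$ passes through $\Sigma_1,\Sigma_2,\dots$. It meets every requirement of regularity except possibly positivity. Between $\Sigma_t$ and $\Sigma_{t+1}$, all registers lie strictly between $\ell_t-10\delta_{t-1}$ and $\ell_t+5\delta_{t-1}$.*

**Proof**

We claim that from $\Sigma_t$ the process first makes one reduction if step $t$ is a thinking step, and none otherwise. It then moves $T$, then $U_1,\dots,U_\nu$, and then $V_\nu,\dots,V_1$.

Suppose that the moves are made in this order. While the $U_i$ move, we have $\lambda(V)=\rho\varepsilon^t\lambda(h(t))$, because the coefficients of $\lambda$ sum to zero. Among the moves for $U_i$, the unique minimizing form of lemma 3.5 has the strictly largest excess. The new values are therefore

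$$
T=\ell_t-5\delta_t,\qquad
U_i=\ell_t-(5w+\gamma_i)\delta_t+\rho\varepsilon^{t+1}h_i(t+1),\qquad
V_i=U_i-(5-\gamma_i)\delta_t .
$$

This is the state $\Sigma_{t+1}$. Moreover, by (9), each register stays within $2\eta\delta_t$ of the following *nominal* value.

| Register | Before its move | After its move |
|---|---|---|
| $T$ | $\ell_t+5w\delta_{t-1}$ | $\ell_t-5\delta_t$ |
| $U_i$ | $\ell_t+(5-\gamma_i)\delta_{t-1}$ | $\ell_t-(5w+\gamma_i)\delta_t$ |
| $V_i$ | $\ell_t$ | $\ell_t-\kappa\delta_t$ |

This gives the stated range of the registers. It also shows that every excess is within $4\eta$ of its nominal value. Two excesses are thus ordered as their nominal values whenever these differ by more than $8\eta=0.4/(\nu+1)$.

We now verify the order, one step at a time. Write $\zeta=\delta_{t-1}/\delta\in\{1,4\}$, where $\delta$ is the current step size.

a) $T$ has not moved. The nominal excess is $\zeta w$ for $T$, it is $\zeta(5-\gamma_i-5w^2)/\gamma_i<0$ for $U_i$, and it is $-\zeta$ for $V_i$. So $T$ has the largest excess. In $\Sigma_t$ its exact excess is

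$$
w-\frac{\rho\varepsilon^t\bar h(t)}{5\delta_{t-1}} .
$$

By lemma 3.5 this is less than $w$ at a thinking step and greater than $w$ otherwise. After a reduction the excess is within $4\eta$ of $4w$. In both cases $T$ moves next, with $\delta=\delta_t$.

b) $T$ has moved, but some $U_i$ has not. Such a $U_i$ has nominal excess

$$
\frac{(5-\gamma_i)\zeta+5w}{\gamma_i}\in(3.8,\,21).
$$

These numbers decrease with $i$, with gaps greater than $2/(\nu+1)$. The register $T$ and the $U_i$ that have moved have nominal excess $-1$. For $V_i$ it is $-\zeta$ before $U_i$ moves, and afterwards it is

$$
\frac{5w+\gamma_i}{5-\gamma_i}\in(1.4,\,2.25). \tag{11}
$$

Hence $U_1,\dots,U_\nu$ move in this order.

c) All $U_i$ have moved, but some $V_i$ has not. Such a $V_i$ has nominal excess (11). These numbers increase with $i$, with gaps greater than $0.6/(\nu+1)$. Every nominal $V_i$ is at least $\ell_t-\kappa\delta_t$. So the nominal excess is at most $w$ for $T$, and at most $-1+(1-w)\kappa<0$ for $U_i$. It is $-1$ for the $V_i$ that have moved. Hence $V_\nu,\dots,V_1$ move in this order.

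In all three stages every excess is less than $24$. Each move that is made has excess greater than $w$ and is the unique maximizer. □

### 3.5 The Limits of the Dual Bounds

We can now let the machine steer $\ell_t$ to a prescribed limit. Its own steps affect $\ell_t$, so it needs access to its own run.

For this we use Kleene's recursion theorem in its effective form (see Rogers (1967)). From a program for a partial computable function $G(e,m)$, one can compute an index $e$ with $\phi_e(m)=G(e,m)$ for all $m$, where one side is defined exactly when the other is.

**Theorem 3.1** *Consider Gomory's algorithm as specified in section 2.*

*a) Let (1) be feasible and rational with a bounded relaxation, and let the pivot and source row rules be computable. Then $z^\infty-z^*$ is nonnegative and upper semicomputable.*

*b) Conversely, let $\xi_0\ge\xi_1\ge\dots\ge0$ be a computable sequence of rationals with limit $\xi$. From a program for this sequence one can compute a rational problem (1) with a bounded relaxation, a single integer variable $x\in\{0,1\}$, and $z^*=0$, on which the run is forced and*

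$$
z^r>\xi_r\ \text{ for all } r,\qquad z^\infty=\xi .
$$

*The numbers of variables and constraints do not depend on the sequence, and $b$ is a unit vector.*

**Proof**

a) All tableaux and cuts are rational and computable, and $z^*$ is rational. So $z^r-z^*$ is a computable nonincreasing sequence of nonnegative rationals.

b) Put $\ell_{-1}=\xi_0+21$ and

$$
\Phi_t=\ell_t-10\delta_{t-1}.
$$

By (10), $\Phi_0>\xi_0$ for every input $e$. A thinking step does not decrease $\Phi$, since then $\Phi_{t+1}-\Phi_t\ge-10\delta_t+10(4\delta_t-\delta_t)>0$.

During a waiting phase we have $\delta_t=4^{-\Gamma}$. By (8) and (10), a waiting phase with parameter $I$ decreases both $\ell$ and $\Phi$ by an amount between

$$
9\cdot2^{-I}\quad\text{and}\quad10C\,2^{-I}. \tag{12}
$$

Define $G(e,m)$ as follows. Simulate the machine on input $e$ up to the time $t_m$ at which round $m$ begins, and compute the rational number $\Phi_{t_m}$. Return the least integer $I\ge0$ with

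$$
10C\,2^{-I}<\Phi_{t_m}-\xi_m. \tag{13}
$$

This is a partial computable function. Choose $e$ with $\phi_e=G(e,\cdot)$, and use this input from now on.

We claim that every round $m$ begins, with $\Phi_{t_m}>\xi_m$. This holds for $m=0$. If it holds for $m$, then $I_m=G(e,m)=\phi_e(m)$ is defined, so round $m$ ends. By (12) and (13),

$$
\Phi_t>\xi_m\ge\xi_{m+1}\qquad\text{for }t_m\le t\le t_{m+1}. \tag{14}
$$

This proves the claim.

In particular, the decreasing sequence $\ell_t$ stays positive. By (12), $\sum_m2^{-I_m}$ converges, so $I_m\to\infty$. When $I_m\ge1$, its minimality in (13) gives

$$
0<\Phi_{t_m}-\xi_m\le20C\,2^{-I_m}.
$$

Hence $\Phi_{t_m}\to\xi$. Every round contains a thinking step, so $\delta_t\to0$. It follows that $\ell_t\to\xi$.

By lemma 3.6 and (14), all registers stay positive. The process started in $\Sigma_0$ is therefore regular, all its registers tend to $\xi$, and $\delta$ tends to $0$. By lemma 3.4, the run on $(Q)$ is forced and $z^\infty=\xi$.

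The state after $r$ steps lies between $\Sigma_t$ and $\Sigma_{t+1}$ for some $t\le r$, and step $t$ belongs to a round $m\le t$. Thus (6), lemma 3.6 and (14) give

$$
z^r\ge z^{2r}>\Phi_t>\xi_m\ge\xi_r\ge0 .
$$

Finally, apply lemma 3.2 to $(Q)$. The resulting problem has $z^*=0$ and the same values $z^r$. Its only constraint with a nonzero right hand side is $u\le1$. The sequence $(\xi_m)$ enters only through the initial bounds (4), so the size of the problem is fixed. □

Since $b$ is a unit vector, $F^r(b)$ is the price that the cuts assign to the one available resource. This price converges to $\xi$, while every optimal price function assigns the value $0$.

**Corollary 3.1** *The following statements hold for the algorithm of section 2, on feasible rational problems of a fixed size with a bounded relaxation and a single 0-1 variable.*

*a) There is a problem with a forced run for which $z^\infty$ is uncomputable. For this problem no algorithm, given a rational $\epsilon>0$, finds an $r$ with $z^r-z^\infty<\epsilon$.*

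*b) For any computable pivot rule, deciding whether $z^\infty=z^*$ is $\Pi^0_2$-complete. It is therefore undecidable even with an oracle for the halting problem.*

*c) For every computable nonincreasing sequence of rationals $\xi_r\to0$, there is a problem with a forced run on which $z^r\to z^*$ but $z^r-z^*>\xi_r$ for all $r$.*

**Proof**

a) Let $W\subseteq\mathbb N$ be computably enumerable but undecidable, and put $\xi=\sum_{i\notin W}3^{-i}$. Enumerating $W$ gives a computable nonincreasing sequence of rationals with limit $\xi$. Arbitrarily good approximations of $\xi$ would decide $W$. Apply theorem 3.1. An algorithm that finds $r$ from $\epsilon$ would give such approximations.

b) The value $z^*$ is computable from the data, and $z^\infty=z^*$ says that for every $k\ge1$ there is an $r$ with $z^r<z^*+1/k$. This is a $\Pi^0_2$ condition. For hardness, take a computably enumerable set and let $N_m$ be the number of its elements enumerated within $m$ steps. Put $\xi_m=1/(1+N_m)$. Then $\xi=0$ exactly when the set is infinite, and this property is $\Pi^0_2$-complete (Rogers (1967)).

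c) This is theorem 3.1 with $\xi=0$. □

Part a) bears on branch-and-cut. A code that stops cutting when the bound tails off is estimating $z^r-z^\infty$. Even for one fixed problem, there is no computable upper estimate of this quantity that tends to zero.

The runs in theorem 3.1 are also unchanged if cuts are deleted once they become slack. Indeed, each optimal basis is defined by the newest cut, constraints tight at the previous optimum, and original constraints.

## 4 Summary

This paper characterized the duality gaps that Gomory's mixed integer algorithm leaves in the limit on feasible rational problems with a bounded relaxation. With exact arithmetic and computable rules, they are exactly the nonnegative upper semicomputable numbers. Each occurs in a fixed dimension, with one 0-1 variable, in a run that no pivot rule or source row rule can influence.

The problems constructed are easy by other means. They have a single feasible point, one branching solves them, and Gomory's finite version applies once the objective is declared integer. The uncomputability therefore comes entirely from the rule of always adding the cut from the current optimal tableau. The result concerns the worst case and says nothing about typical instances.

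Two questions remain for further research. One is the smallest number of continuous variables for which an irrational or uncomputable limit occurs. The other is whether the same characterization holds for Gomory's fractional cuts on pure integer problems, when the objective row is not used as a source row.
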